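# Basis transform in linear switched system models: exact excitation conditions and the critical dwell time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study basis correction for a linear switched system with $\sigma$ minimal submodels of order $n$, $m$ inputs and $p$ outputs. Each submodel is given up to similarity, and one noise-free record with known switching is available. When the state is observable on every segment, we give a necessary and sufficient condition for persistence of excitation and a linear algorithm that succeeds whenever it holds. For dwell times of at least $n$, almost every input is exciting if the multigraph of the transitions has $n$ edge-disjoint spanning trees, and no input is exciting otherwise. The shortest exciting record with these dwell times has exactly $(\sigma-1)n^2+n$ samples. For generic systems, initial states and inputs, the tree criterion remains valid down to the minimum dwell time $\lceil n/p\rceil$ and no further. In the same generic sense, some number of trees independent of $\sigma$ suffices if and only if the guaranteed dwell time is at least $n/\max(m,p)$. We determine this number within a factor of four.

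## 1 Introduction

A linear switched system (LSS) consists of finitely many linear submodels acting on one continuous state. Many identification methods estimate the submodels separately and return each in a basis of its own. Such estimates cannot predict the output across a switch until the bases are aligned. The information needed for the alignment must come from data that contain switches.

Bencherki, Türkay and Akçay [1, Theorem 6.1] solve this problem under a sufficient condition. Every dwell time must be at least $n$, and for each $t<\sigma$ the states at the switches from submodel $t$ to submodel $t+1$ must span $\mathbb R^n$. They note that the path $1,\dots,\sigma$ may be replaced by any spanning tree. They also assume $n\ge2$ and stable, distinguishable submodels without poles at zero.

We replace their condition by a necessary and sufficient one and characterize the switching sequences for which it can be met. We then determine, for generic systems, how far the dwell time can be lowered before criteria based on the transition graph cease to exist. Data are noise-free throughout.

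### 1.1 Organization of the paper

Section 2 states the problem and compares our results with earlier work. Section 3 describes all basis choices consistent with a record. Section 4 relates them to packings of spanning trees. Section 5 treats shortest inputs and short dwell times. The algorithm and the main theorem are in Section 6, followed by an example in Section 7 and conclusions in Section 8.

## 2 Problem formulation

Consider the LSS
$$
x(k+1)=A_{\varphi(k)}x(k)+B_{\varphi(k)}u(k),\qquad y(k)=C_{\varphi(k)}x(k)+D_{\varphi(k)}u(k),\qquad 0\le k<N, \tag{1}
$$
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R^p$ and $\varphi(k)\in\mathbb S=\{1,\dots,\sigma\}$, where $\sigma\ge2$. Write $\mathcal P$ for the tuple of submodels. The hybrid input $\omega=(\varphi,u)$ and the output $y$ are known. The initial state is unknown.

Let $k_1<\dots<k_s$ be the switches, and put $k_0=0$ and $k_{s+1}=N$. Segment $i$ is $[k_i,k_{i+1})$. It has mode $\nu_i$, dwell time $\delta_i=k_{i+1}-k_i$ and initial state $x_i=x(k_i)$. Put $\delta_*=\min_{0\le i\le s}\delta_i$. Stacking the inputs and outputs of segment $i$ into $U_i$ and $Y_i$ gives
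$$
x_{i+1}=\Phi_ix_i+\mathcal R_iU_i,\qquad Y_i=\mathcal O_ix_i+\Gamma_iU_i. \tag{2}
$$
Here $\Phi_i=A_{\nu_i}^{\delta_i}$, and $\mathcal R_i,\mathcal O_i,\Gamma_i$ are the $\delta_i$-step reachability, observability and Toeplitz matrices of submodel $\nu_i$. The segment is *observable* if $\operatorname{rank}\mathcal O_i=n$, and *reachable* if $\operatorname{rank}\mathcal R_i=n$.

**Assumption 2.1 (Model set).** Every submodel is minimal.

**Assumption 2.2 (Local models).** For each $\nu\in\mathbb S$ we are given $\hat{\mathcal P}_\nu=(T_\nu^{-1}A_\nu T_\nu,\,T_\nu^{-1}B_\nu,\,C_\nu T_\nu,\,D_\nu)$, where $T_\nu$ is unknown.

These assumptions are in force throughout. By the first, a segment with $\delta_i\ge n$ is observable and reachable. The local models may come from other experiments, which is the natural situation when the segments are short.

For a tuple $S=(S_1,\dots,S_\sigma)$ of nonsingular matrices, let $\mathcal P^S$ have the submodels $(S_\nu A_\nu S_\nu^{-1},S_\nu B_\nu,C_\nu S_\nu^{-1},D_\nu)$. These are all the systems compatible with $\hat{\mathcal P}$. Let $y_{\mathcal P}$ denote the zero-state input-output map, defined on all hybrid inputs.

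**Problem 2.1 (Main problem, [1]).** From $(\hat{\mathcal P},\omega,y)$, find $Q$ such that $\check{\mathcal P}=\hat{\mathcal P}^Q$ satisfies $y_{\check{\mathcal P}}=y_{\mathcal P}$.

**Definition 2.1** (cf. [1, Definition 4.1]). The input $\omega$ is *persistently exciting* (PE) for $(\mathcal P,x_0)$ if every $\mathcal P^S$ that reproduces $y$ from some initial state has $S_1=\dots=S_\sigma$.

The matrices $C_\mu A_\mu^aS_\mu^{-1}S_\nu A_\nu^bB_\nu$, $a,b\ge0$, are Markov parameters of $\mathcal P^S$. By minimality, $y_{\mathcal P^S}=y_{\mathcal P}$ holds exactly when all $S_\nu$ are equal. Thus the data determine $y_{\mathcal P}$ if and only if $\omega$ is PE.

We call $\varphi$ *generically PE* if $(\varphi,u)$ is PE for Lebesgue almost every triple $(\mathcal P,x_0,u)$. The model class of [1] is open, so generic statements also hold almost everywhere within it.

For fixed $\varphi$, almost every $\mathcal P$ has the following properties.

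**(G)** The submodels are minimal and the $A_\nu$ are nonsingular. Segment $i$ is observable if $p\delta_i\ge n$ and reachable if $m\delta_i\ge n$. If $pN\ge n$, only the zero initial state has zero free response along $\varphi$.

Each property holds off the zero set of a polynomial, so one example of each suffices. For observability use the *chain model*. In it all submodels are equal, and the state splits into $\min(p,n)$ blocks of lengths at most $\lceil n/p\rceil$. On a block of length $\ell$, the matrix $A$ acts as
$$(v[0],\dots,v[\ell-1])\mapsto(v[1],\dots,v[\ell-1],0),$$
and a separate output reads $v[0]$. The dual construction gives reachability.

### 2.1 Motivation for a joint treatment of the switches

The *transition multigraph* has vertex set $\mathbb S$ and, for each $1\le i\le s$, an edge $i$ joining $\nu_{i-1}$ and $\nu_i$. Let $\tau(\varphi)$ be the largest number of edge-disjoint spanning trees in it.

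A method that aligns two submodels at a time needs $n$ switches between the same two submodels. An informative record need not contain even two such switches. For example, let $\varphi$ follow an Euler tour of the complete graph on $2n+1$ vertices. No pair is repeated, yet this graph splits into $n$ Hamilton cycles, so $\tau(\varphi)\ge n$. We shall see that this suffices when $\delta_*\ge n$.

### 2.2 Related work

Vidal, Chiuso and Soatto [2] considered the alignment for autonomous systems. Verdult and Verhaegen [3] obtained the transformations from sufficiently many transitions with linearly independent states. The idea of matching the states on the two sides of a switch, which our algorithm uses, comes from these works. Zhang and Ljung [4] estimated the transformations under excitation conditions for parameter-varying systems with finitely many working points. Petreczky and Bako [5] defined persistence of excitation independently of any algorithm and, without assuming local models, constructed finite PE inputs for reversible LSSs. The closest work is [1].

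Three ideas come from rigidity theory. Whiteley [6] showed that a matrix of the form (5) below, with independent generic vectors $x_i$, has maximal rank exactly when there are $n$ edge-disjoint spanning trees. Lemma 4.1 and Theorem 4.1(a) are this fact in our setting. The constant rank argument in Lemma 3.2 follows Asimow and Roth [7]. The passage from redundant local uniqueness to global uniqueness in Theorem 5.2 is analogous to the theorem of Connelly, Jordán and Whiteley [8] on body-bar frameworks.

### 2.3 Contributions

1. For observable segments, one rank condition is necessary and sufficient for PE. It contains the condition of [1, Theorem 6.1] and needs no assumption on the poles.
2. For $\delta_*\ge n$, the condition can be met exactly when $\tau(\varphi)\ge n$. Generically the same holds for $p\delta_*\ge n$, although the states at the switches may then be dependent and [6] does not apply.
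3. The shortest PE input with $\delta_*\ge n$ has length $(\sigma-1)n^2+n$. This corrects the bound $N\le c\sigma n$, with $c$ independent of $n$, stated in [1, Theorem 4.1].
4. Suppose only that $\delta_*\ge d$, where $pd<n$. If $md\ge n$, the number of trees that guarantees generic PE is of order $n^2/(pd)$. If $md<n$, no number independent of $\sigma$ does.

## 3 Interpolation conditions for basis transformation

**Lemma 3.1.** *The system $\mathcal P^S$ reproduces $y$ from some initial state if and only if there are $e_0,\dots,e_s\in\mathbb R^n$ with*
$$\mathcal O_ie_i=0,\qquad 0\le i\le s, \tag{3}$$
$$S_{\nu_i}(x_i+e_i)=S_{\nu_{i-1}}(x_i+\Phi_{i-1}e_{i-1}),\qquad 1\le i\le s. \tag{4}$$

*Proof.* Write the state of $\mathcal P^S$ at time $k_i$ as $S_{\nu_i}(x_i+e_i)$. By (2), its output on segment $i$ is $Y_i+\mathcal O_ie_i$, and its state at $k_{i+1}$ is $S_{\nu_i}(x_{i+1}+\Phi_ie_i)$. So (3) says that the outputs agree, and (4) says that the pieces form one trajectory. $\square$

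Let $\epsilon_\nu$ be the unit vectors of $\mathbb R^\sigma$, and define
$$
\Psi=\big[(\epsilon_{\nu_1}-\epsilon_{\nu_0})\otimes x_1\ \ \cdots\ \ (\epsilon_{\nu_s}-\epsilon_{\nu_{s-1}})\otimes x_s\big]\in\mathbb R^{n\sigma\times s}. \tag{5}
$$
Its left kernel consists of the tuples $(\xi_1,\dots,\xi_\sigma)$ of row vectors satisfying
$$(\xi_{\nu_i}-\xi_{\nu_{i-1}})x_i=0,\qquad 1\le i\le s. \tag{6}$$
Constant tuples always satisfy (6). They are the only solutions exactly when
$$\operatorname{rank}\Psi=n(\sigma-1). \tag{7}$$

**Theorem 3.1.** *If $\omega$ is PE, then (7) holds. If every segment is observable, the converse is also true.*

*Proof.* Let $\xi$ be a nonconstant solution of (6). For a small nonzero column vector $v$, the matrices $S_\nu=I+v\xi_\nu$ are nonsingular and not all equal. They satisfy (3)–(4) with $e=0$, so $\omega$ is not PE.

If every segment is observable, (3) forces $e=0$. Then (4) says that every row of $[S_1\cdots S_\sigma]$ solves (6). Under (7), all $S_\nu$ are therefore equal. $\square$

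For unobservable segments, (4) is nonlinear in $(S,e)$. A common left factor of the $S_\nu$ is immaterial, so we normalize $S_1=I$. The linearization of (4) at $S_\nu=I$, $e=0$ is
$$
e_i=\Phi_{i-1}e_{i-1}+(X_{\nu_{i-1}}-X_{\nu_i})x_i,\qquad 1\le i\le s, \tag{8}
$$
where $X_\nu\in\mathbb R^{n\times n}$ and $X_1=0$.

**Lemma 3.2.** *Suppose that for almost every $(\mathcal P,x_0,u)$, equations (3) and (8) have a solution with $X\ne0$. Then for almost every triple, $\omega$ is not PE.*

*Proof.* Let $F(S,z)$, with $S_1=I$, be the output of $\mathcal P^S$ from the initial state $S_{\nu_0}z$. The kernel of its differential at $(I,x_0)$ consists of the pairs $(X,e_0)$ that extend to solutions of (3) and (8).

Let $r(\mathcal P,x_0,u)$ be the rank of this differential. Its entries are polynomials in the triple, so $r$ is maximal almost everywhere. Since $(\mathcal P^S)^{S'}=\mathcal P^{S'S}$, the rank of $F$ at $(S,z)$ equals $r(\mathcal P^S,S_{\nu_0}z,u)$.

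At a maximizing triple, $F$ therefore has constant rank near $(I,x_0)$. Its level set there is a manifold whose tangent space is the kernel. If the kernel has an element with $X\ne0$, the level set contains a point with some $S_\nu\ne I$. $\square$

## 4 Relations with tree packing

We use two classical results.

- **Tree packing** [9, 10]. A multigraph has $n$ edge-disjoint spanning trees if and only if, for every partition of its vertices into $r$ classes, at least $n(r-1)$ edges join different classes.
- **Fibre dimension** [11, §I.8]. Let $f$ be a morphism on an irreducible complex variety $V$. Every nonempty fibre has dimension at least $\dim V-\dim\overline{f(V)}$, with equality over a nonempty Zariski open subset of $\overline{f(V)}$.

**Lemma 4.1.** *Condition (7) implies $\tau(\varphi)\ge n$.*

*Proof.* If $\tau(\varphi)<n$, some partition into $r$ classes has fewer than $n(r-1)$ crossing edges. The tuples $\xi$ that are constant on each class and have $\xi_1=0$ form a space of dimension $n(r-1)$. Only crossing edges constrain them in (6), so a nonconstant solution exists. $\square$

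For the converse, we must allow for dependence among the $x_i$. The next lemma does this, and it will also handle unobservable segments.

Fix $a,b,h\ge1$. For $1\le t\le h$, let $L_t$ be the space of tuples $Z^t=(Z_1^t,\dots,Z_\sigma^t)$ of complex $a_t\times b$ matrices with $Z_1^t=0$, where $0\le a_t\le a$. Write $Z=(Z^1,\dots,Z^h)$.

**Lemma 4.2.** *Let $M(Z)$ be a matrix with $c$ columns that depends linearly on $Z$. Suppose that for each $t$ there is an edge set $E_t$, containing $h(a+b-1)$ edge-disjoint spanning trees, such that*
$$
\operatorname{rank}M(Z)\ge\sum_{i\in E_t}\operatorname{rank}(Z^t_{\nu_i}-Z^t_{\nu_{i-1}})\quad\text{whenever } Z^1=\dots=Z^{t-1}=0. \tag{9}
$$
*Then, for all $w$ outside a proper algebraic subset of $\mathbb C^c$, the equation $M(Z)w=0$ implies $Z=0$.*

*Proof.* Fix an integer $\rho\ge0$ and define the algebraic cones
$$V_t=\{Z: Z^1=\dots=Z^{t-1}=0,\ \operatorname{rank}M(Z)\le\rho\},\qquad 1\le t\le h+1.$$
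Note that $V_{h+1}=\{0\}$.

Let $t\le h$ and $Z\in V_t$, and let $r_i$ be the ranks on the right of (9). On one of the disjoint trees,
$$\sum_i r_i\le\frac{\rho}{h(a+b-1)}.$$
The differences along a spanning tree are linear coordinates on $L_t$. The $a_t\times b$ matrices of rank at most $r_i$ form a variety of dimension $r_i(a_t+b-r_i)\le r_i(a+b-1)$. There are finitely many choices of tree and ranks. Hence the projection of $V_t$ to $L_t$ lies in an algebraic set of dimension at most $\rho/h$.

Every irreducible component of $V_t$ is a closed cone and so contains $0$. Its fibre over $0\in L_t$ is therefore nonempty, and this fibre lies in $V_{t+1}$. The fibre dimension theorem gives
$$\dim V_t\le\dim V_{t+1}+\rho/h.$$
Summing over $t$ yields $\dim V_1\le\rho$.

For $\rho=0$, this shows that $M(Z)=0$ only for $Z=0$. For $\rho\ge1$, the projective points $[Z]$ with $\operatorname{rank}M(Z)=\rho$ form a set of dimension at most $\rho-1$, and each such $M(Z)$ has a kernel of dimension $c-\rho$. The corresponding pairs $([Z],w)$ with $M(Z)w=0$ thus form a set of dimension at most $c-1$. Project to $w$ and take the union over the finitely many $\rho$. $\square$

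**Theorem 4.1.** *Suppose that $\tau(\varphi)\ge n$.*

*(a) If every segment is reachable for $\mathcal P$, then (7) holds for every $x_0$ and almost every $u$.*

*(b) For arbitrary dwell times, (7) holds for almost every $(\mathcal P,x_0,u)$.*

*Proof.* The minors of $\Psi$ are polynomials in the free variables. In each case it suffices to find one point satisfying (7).

(a) By (2), the input can assign $x_1,\dots,x_s$ arbitrarily. Let $x_i$ be the $t$th unit vector on every edge of the $t$th tree. Then (6) forces the $t$th entries of all $\xi_\nu$ to agree, for each $t$.

(b) Let all submodels be the same shift register, driven by the first input:
$$x(k)=(w_k,\dots,w_{k+n-1})^T,\qquad w_{k+n}=u_1(k).$$
The vector $w$ is arbitrary, since $x_0$ and $u$ are free. Normalize $\xi_1=0$ and let $Z_\nu^t$ be the $t$th entry of $\xi_\nu$. Then (6) becomes $M(Z)w=0$, where
$$(M(Z)w)_i=\sum_{t=1}^n(Z^t_{\nu_i}-Z^t_{\nu_{i-1}})\,w_{k_i+t-1}.$$

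Suppose $Z^1=\dots=Z^{t-1}=0$. A row $i$ with $Z^t_{\nu_i}\ne Z^t_{\nu_{i-1}}$ has its first nonzero entry in column $k_i+t-1$. These columns are distinct, so such rows are linearly independent. Thus (9) holds with $a=b=1$, $h=n$ and $E_t$ the set of all edges. Lemma 4.2 supplies a real $w$ for which (7) holds. $\square$

## 5 PE hybrid inputs

### 5.1 Shortest inputs

**Theorem 5.1.** *Every PE input has at least $n(\sigma-1)$ switches. Moreover:*

*(a) For every $(\mathcal P,x_0)$, the least length of a PE input with $\delta_*\ge n$ is $(\sigma-1)n^2+n$.*

*(b) The least length $N_*$ of a generically PE switching sequence, with no restriction on the dwell times, satisfies*
$$\frac np\big((\sigma-1)n+1\big)\le N_*\le\Big\lceil\frac np\Big\rceil\big((\sigma-1)n+1\big).$$

*Proof.* By Theorem 3.1 and Lemma 4.1, PE implies $\tau(\varphi)\ge n$, and hence $s\ge n(\sigma-1)$. Since $N\ge(s+1)\delta_*$, the lower bound in (a) follows.

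For the upper bounds, traverse the path $1,\dots,\sigma$ exactly $n$ times, reversing direction after each traversal. This gives $(\sigma-1)n+1$ segments and $\tau(\varphi)=n$. Take all dwell times equal to $n$ in (a), and to $\lceil n/p\rceil$ in (b). Apply Theorems 4.1 and 3.1, using (G) in case (b).

Finally, let $\varphi$ be generically PE. Then $N>s\ge n$. Eliminating $e_1,\dots,e_s$ through (8) turns (3) into $pN$ homogeneous equations in the $(\sigma-1)n^2+n$ unknowns $(X,e_0)$. If there were fewer equations than unknowns, a nonzero solution would exist. By the last property in (G), it would have $X\ne0$ for almost every $\mathcal P$. This contradicts Lemma 3.2. $\square$

The bounds in (b) coincide when $p$ divides $n$. Part (a) shows that the constant in [1, Theorem 4.1] must grow with $n$. The input constructed there has length at least of order $\sigma n^2$.

### 5.2 Reachable segments

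In this subsection we assume
$$
pd<n\le md,\qquad \delta_*\ge d,\qquad q=\Big\lceil\frac n{pd}\Big\rceil,\qquad \tau(\varphi)\ge(n+d+1)q-1. \tag{10}
$$
The segments need not be observable. We first prove local uniqueness with one switch equation removed, and then use that equation to exclude distant solutions.

Fix $j$ with $q\le j\le s-q+1$, and put $w=(x_i)_{1\le i\le s,\ i\ne j}$.

**Lemma 5.1.** *Assume (10). For the chain model and almost every $w$, equations (3) and (8), with equation $i=j$ of (8) deleted, have only the solution $X=0$, $e=0$.*

*Proof.* The equations decouple over the chains. It suffices to treat one chain, of length $\ell\le\lceil n/p\rceil\le qd$. Keep only its entries of $e_i$ and its rows of $X_\nu$, numbered $0,\dots,\ell-1$.

Put $J_0=e_0$ and $J_i=e_i-\Phi_{i-1}e_{i-1}$ for $i\ge1$. Then (3) reads
$$
\sum_{i:\ 0\le k-k_i<\ell}J_i[k-k_i]=0,\qquad 0\le k<N, \tag{11}
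$$
and $J_i=(X_{\nu_{i-1}}-X_{\nu_i})x_i$ for $i\ne0,j$. Neither $J_0$ nor $J_j$ occurs in (11) when $k$ belongs to
$$\mathcal K=[0,N)\setminus\big([0,\ell)\cup[k_j,k_j+\ell)\big).$$

For $1\le t\le q$, let $Z^t_\nu$ consist of the rows of $X_\nu$ with numbers in $[(t-1)d,td)$. The equations (11) with $k\in\mathcal K$ take the form $M(Z)w=0$, with $M$ linear. We verify the hypothesis of Lemma 4.2 for $a=d$, $b=n$, $h=q$ and
$$E_t=\{i:\ q-t<i\le s-t+1,\quad i\notin[j-t+1,\,j+q-t]\}.$$
This set omits at most $(q-t)+(t-1)+q=2q-1$ edges, among them $j$. By (10), it still contains $q(n+d-1)$ edge-disjoint spanning trees.

For $i\in E_t$, put $\mathcal W_i=[k_i+(t-1)d,\ k_i+td)$. Since $\delta_*\ge d$, these intervals are disjoint. They lie in $\mathcal K$ for the following reasons:

- $i>q-t$ gives $k_i+(t-1)d\ge qd\ge\ell$;
- $i\le s-t+1$ gives $k_i+td\le N$;
- if $i\le j-t$, then $k_i+td\le k_j$;
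- if $i>j+q-t$, then $k_i+(t-1)d\ge k_j+qd\ge k_j+\ell$.

Suppose $Z^1=\dots=Z^{t-1}=0$. For $i,i'\in E_t$, consider the block of $M(Z)$ with rows $\mathcal W_i$ and the columns belonging to $x_{i'}$. For $i'>i$ it vanishes, because $k-k_{i'}<(t-1)d$ on $\mathcal W_i$. For $i'=i$ it is $Z^t_{\nu_{i-1}}-Z^t_{\nu_i}$, possibly padded with zero rows. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks, so (9) holds.

Lemma 4.2 now gives $X=0$ for almost every real $w$. Hence $J_i=0$ for $i\ne0,j$. By the choice of $j$, the intervals $[0,\ell)$ and $[k_j,k_j+\ell)$ are disjoint and lie in $[0,N)$. So (11) gives $J_0=J_j=0$, and therefore $e=0$. $\square$

**Theorem 5.2.** *If (10) holds, then $\varphi$ is generically PE.*

*Proof.* Fix $j$ as above. By the *reduced system* we mean (3)–(4) with equation $i=j$ of (4) deleted, with $S_1=I$ and all $S_\nu$ nonsingular. It depends on $(\mathcal P,w)$ but not on $x_j$. All exceptional sets below are semialgebraic, so Fubini's theorem applies to them.

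*Step 1: for almost every $(\mathcal P,w)$, the reduced system has finitely many solutions.*

Consider the auxiliary experiment in which the state is reset at time $k_j$ to a free vector $x^+$, and let $w$ collect its states at the other switches. If all segments are reachable, the linear map $(u,x_0,x^+)\mapsto w$ is onto.

Let $F$ be the output of $\mathcal P^S$ when it starts from $S_{\nu_0}z$ and is reset to $S_{\nu_j}z^+$ at time $k_j$. Over $\mathbb C$, with $S_1=I$ and $\det S_\nu\ne0$, the map
$$\Theta(\mathcal P,u,S,z,z^+)=(\mathcal P,u,F)$$
is a morphism on an irreducible variety. As in Lemma 3.1, the solutions of the reduced system correspond bijectively to the fibre through $(\mathcal P,u,I,x_0,x^+)$, by $z=x_0+e_0$ and $z^+=x^++e_j$. The kernel of the differential at that point corresponds to the linear system in Lemma 5.1.

Having only the zero solution is an open condition on $(\mathcal P,w)$. By Lemma 5.1 and (G), it holds at some pair for which all segments are reachable. This $w$ is produced by some input, so the differential of $\Theta$ is injective somewhere. The closure of the image then has the same dimension as the domain. By the fibre dimension theorem, the fibre through each point of some nonempty Zariski open set $\Omega$ is finite.

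The fibres through
$$(\mathcal P,u,S,z,z^+)\qquad\text{and}\qquad(\mathcal P^S,u,I,S_{\nu_0}z,S_{\nu_j}z^+)$$
are in bijection, since they describe the same systems and the same output. Fix an $S$ whose slice of $\Omega$ is nonempty. For this $S$, the passage from the first point to the second is a linear isomorphism in the remaining variables. Thus the fibre through $(\mathcal P,u,I,x_0,x^+)$ is finite on a nonempty Zariski open set, and hence at almost every real point. Surjectivity onto $w$ proves the claim.

*Step 2: the deleted equation.*

Fix such a pair $(\mathcal P,w)$. For each of the finitely many solutions $(S,e)$, the deleted equation is
$$(S_{\nu_j}-S_{\nu_{j-1}})x_j=S_{\nu_{j-1}}\Phi_{j-1}e_{j-1}-S_{\nu_j}e_j.$$
If $S_{\nu_j}\ne S_{\nu_{j-1}}$, it confines $x_j$ to a proper affine subspace. So for almost every $(\mathcal P,x_1,\dots,x_s)$, every solution of (3)–(4) has $S_{\nu_j}=S_{\nu_{j-1}}$.

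*Step 3: conclusion.*

Apply Step 2 to all $j$ with $q\le j\le s-q+1$. This range omits $2q-2<\tau(\varphi)$ edges, so it contains a spanning tree, and all $S_\nu$ agree. By (G), for almost every $\mathcal P$ and every $x_0$, the affine map $u\mapsto(x_1,\dots,x_s)$ is onto. The exceptional triples therefore form a null set. $\square$

### 5.3 Segments that are neither observable nor reachable

**Theorem 5.3.** *Suppose that $d\max(m,p)<n$ and $\sigma(n-pd)(n-md)>n^2$. Let $\varphi$ run through $1,2,\dots,\sigma$ cyclically $g\ge n$ times, with every dwell time equal to $d$. Then $\tau(\varphi)\ge g$, but for almost every $(\mathcal P,x_0,u)$ the input is not PE.*

*Proof.* Each round contains a spanning path, so $\tau(\varphi)\ge g$.

Assume (G). The matrices in (2) now depend only on the mode, and we write them as $\Phi_{(\nu)},\mathcal O_{(\nu)},\mathcal R_{(\nu)}$. The space
$$\mathcal H_\nu=\{H\in\mathbb R^{n\times n}:\ \mathcal O_{(\nu)}H=0,\ \ H\Phi_{(\nu)}^{-1}\mathcal R_{(\nu)}=0\}$$
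has dimension at least $(n-pd)(n-md)$. With indices modulo $\sigma$, consider
$$
H_{\nu+1}=\Phi_{(\nu)}H_\nu\Phi_{(\nu)}^{-1}+X_\nu-X_{\nu+1},\qquad H_\nu\in\mathcal H_\nu,\quad X_1=0. \tag{12}
$$
These are $\sigma n^2$ homogeneous equations in at least $(\sigma-1)n^2+\sigma(n-pd)(n-md)>\sigma n^2$ unknowns. Choose a nonzero solution.

Suppose that $X=0$. For any $v$, the vectors $e_i=H_{\nu_i}\Phi_{i-1}\cdots\Phi_0v$ then satisfy $e_i=\Phi_{i-1}e_{i-1}$ and $\mathcal O_ie_i=0$. So $e_0=H_1v$ has zero free response along $\varphi$, and (G) gives $H_1=0$. By (12) all $H_\nu$ vanish, a contradiction. Hence $X\ne0$.

Now take any $(x_0,u)$ and put $e_i=H_{\nu_i}x_i$. Then (3) holds. For $\nu=\nu_{i-1}$, equation (2) and the definition of $\mathcal H_\nu$ give
$$\Phi_{(\nu)}H_\nu\Phi_{(\nu)}^{-1}x_i=\Phi_{(\nu)}H_\nu x_{i-1}=\Phi_{i-1}e_{i-1}.$$
Multiplying (12) by $x_i$ therefore yields (8). Lemma 3.2 completes the proof. $\square$

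## 6 Basis transformation algorithm

Hats denote the matrices in (2) computed from $\hat{\mathcal P}$.

> **Algorithm 1. Joint basis transformation**
>
> **Inputs:** $\hat{\mathcal P}$ and a record $(\omega,y)$ with observable segments.
>
> 1. For each segment, compute $\hat x_i^+=\hat{\mathcal O}_i^\dagger(Y_i-\hat\Gamma_iU_i)$ and $\hat x_{i+1}^-=\hat\Phi_i\hat x_i^++\hat{\mathcal R}_iU_i$.
> 2. Solve the linear equations $Q_1=I$ and $Q_{\nu_i}\hat x_i^+=Q_{\nu_{i-1}}\hat x_i^-$, $1\le i\le s$.
> 3. If the solution is not unique, report that $\omega$ is not PE and stop.
>
> **Output:** $\check{\mathcal P}=\hat{\mathcal P}^Q$.

For fixed $n,m,p$, let $\tau_*(d)$ be the least positive integer with the following property: for every $\sigma\ge2$, every $\varphi$ with $\delta_*\ge d$ and $\tau(\varphi)\ge\tau_*(d)$ is generically PE. Put $\tau_*(d)=\infty$ if there is no such integer.

**Theorem 6.1 (Main result).** *Let Assumptions 2.1 and 2.2 hold.*

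*(i) Suppose every segment is observable, as is the case when $\delta_*\ge n$. Then $\omega$ is PE if and only if $\operatorname{rank}\Psi=n(\sigma-1)$. Algorithm 1 decides this condition and, when it holds, solves Problem 2.1.*

*(ii) If $\tau(\varphi)<n$, no input $u$ is PE, whatever the dwell times. If $\tau(\varphi)\ge n$ and $\delta_*\ge n$, Algorithm 1 solves Problem 2.1 for every $(\mathcal P,x_0)$ and almost every $u$. If $\tau(\varphi)\ge n$ and $p\delta_*\ge n$, it does so for almost every $(\mathcal P,x_0,u)$.*

*(iii) We have $\tau_*(d)=n$ if and only if $pd\ge n$, and $\tau_*(d)<\infty$ if and only if $d\max(m,p)\ge n$. In the intermediate range $pd<n\le md$,*
$$
\frac{n(n+1)}{pd}-1\ \le\ \tau_*(d)\ \le\ (n+d+1)\Big\lceil\frac n{pd}\Big\rceil-1. \tag{13}
$$

*Proof.* (i) The equivalence is Theorem 3.1. Step 1 of the algorithm gives $\hat x_i^+=T_{\nu_i}^{-1}x_i$ and $\hat x_i^-=T_{\nu_{i-1}}^{-1}x_i$. Put $S_\nu=Q_\nu T_\nu^{-1}$. Step 2 then says that $S_1=T_1^{-1}$ and that every row of $[S_1\cdots S_\sigma]$ solves (6). One solution is $S_\nu=T_1^{-1}$ for all $\nu$, and it is unique exactly when (7) holds. In that case $Q_\nu=T_1^{-1}T_\nu$ is nonsingular, and $\hat{\mathcal P}^Q=\mathcal P^S$ has the input-output map $y_{\mathcal P}$.

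(ii) The first claim follows from Theorem 3.1 and Lemma 4.1. The second follows from (i) and Theorem 4.1(a). The third follows from (i), (G) and Theorem 4.1(b).

(iii) If $pd\ge n$, part (ii) gives $\tau_*(d)=n$. If $d\max(m,p)<n$, Theorem 5.3 with large $\sigma$ and $g$ gives $\tau_*(d)=\infty$.

In the remaining range, Theorem 5.2 gives the upper bound in (13). For the lower bound, alternate between two modes with dwell time $d$ and $s=\tau_*(d)$ switches. Then $\tau(\varphi)=s$, so $\varphi$ is generically PE. Theorem 5.1(b) yields $pd(s+1)\ge n^2+n$. This is the lower bound, and it exceeds $n$ because $pd<n$. $\square$

Part (i) contains [1, Theorem 6.1]. The matrix $\Psi_{t,t+1}$ used there has the columns $T_t^{-1}x_i$, where $i$ ranges over the switches from $t$ to $t+1$. If it has rank $n$, then (6) forces $\xi_t=\xi_{t+1}$.

To compare the bounds in (13), put $\lambda=n/(pd)>1$. The lower bound exceeds $n\lambda$, and the upper bound is below $(n+d+1)(\lambda+1)$. Since $d<n$, their ratio is below four. Since $d\le n/\lambda$, it tends to one as $\lambda\to\infty$.

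## 7 Numerical example

The following example can be checked by hand. Let $n=2$, $m=p=1$, $\sigma=5$ and
$$
A_\nu=\begin{pmatrix}0&1\\ \nu/10&0\end{pmatrix},\qquad B_\nu=\begin{pmatrix}0\\1\end{pmatrix},\qquad C_\nu=\begin{pmatrix}1&0\end{pmatrix},\qquad D_\nu=0.
$$
Visit the modes $1,2,3,4,5,3,1,4,2$, each for two samples. Then $\mathcal O_i=\mathcal R_i=I$ and $\Phi_i=(\nu_i/10)I$. From $x_0=0$, apply
$$u=(1,0,\ 0.8,0,\ 0.7,0,\ 0.6,0,\ -0.5,1,\ 0,0.7,\ 0,0.9,\ 0,0.6,\ 0,0).$$
This gives $x_1=\dots=x_4=(1,0)^T$ and $x_5=\dots=x_8=(0,1)^T$.

The first four switches form the spanning path $1,2,3,4,5$ and equate the first columns of all matrices $Q_\nu T_\nu^{-1}$. The last four form the spanning path $5,3,1,4,2$ and equate their second columns. Algorithm 1 therefore recovers the input-output map, whatever the $T_\nu$ are.

The record has 18 samples, the minimum in Theorem 5.1(a). No pair of modes is joined twice, so the pairwise rank condition of [1] fails for every pair.

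## 8 Conclusions

For noise-free records with observable segments, one rank condition decides whether the local bases are determined, and one linear system aligns them. Generically, $n$ edge-disjoint spanning trees are necessary and sufficient down to the dwell time $\lceil n/p\rceil$. A larger number of trees suffices down to $\lceil n/\max(m,p)\rceil$. Below that dwell time, no number independent of $\sigma$ suffices.

In the range $pd<n\le md$ we have proved uniqueness, but we give neither an efficient algorithm nor the exact value of $\tau_*(d)$. When $p<n$ and $p$ does not divide $n$, the length $N_*$ is determined only within a factor of two.
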